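# The Lowest Plateau of Inexact Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When a proximal-gradient method replaces the proximity operator by a constant number $l$ of inner iterations, the objective can level off above its minimum. We determine exactly how low this plateau can be made for regularizers $\phi(Bx)$, where $\|B\|\le1$ and $\phi$ is $G$-Lipschitz. With step size $1/L$, no deterministic cold-started inner solver can guarantee less than
$$\frac{G^2}{4L}\tan^2\frac{\pi}{2l+2},$$
and we construct a solver that attains this value for every $l$. Like the exact operator, this accelerated solver is firmly nonexpansive, so the outer iterates converge. The result extends to every modulus of strong convexity. In particular, the exact minimax error of the proximal problem itself is $\frac{G^2}{2L}\tan^2\frac{\pi}{4l+4}$. For smooth $\phi$, a second firmly nonexpansive solver attains the best possible linear rate.

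## 1 Introduction

Total variation, graph seminorms and overlapping group norms all lead to problems of the form
$$\min_x f(x):=g(x)+h(x),\qquad h(x)=\phi(Bx). \tag{1}$$
The proximity operator of $\phi$ is explicit, but that of $h$ usually is not. A proximal-gradient method therefore needs an inner loop.

Machart, Anthoine and Baldassarre [1] asked how long this loop should be. They model its error after $l$ iterations as $A/l^\alpha$ or $A(1-\gamma)^l$, insert this into the bounds of [2], and recommend keeping $l$ constant. Their experiments show the objective settling on a plateau that depends on $l$. Their bounds, however, deteriorate beyond the planned number of outer iterations, and do not imply that the iterates settle at all. Later work on tunable oracles [3, 4] also takes the price of accuracy as given.

Two questions remain. The first is how far the inner rate, and with it the plateau, can be improved by a better inner solver. The second is whether the best solver can safely be iterated. Convergence proofs for the outer iterates use the firm nonexpansiveness of the proximity operator, which truncation can destroy. Acceleration seems to make this worse: Nesterov's method can be exponentially sensitive to its input [5].

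Stability bounds for truncated solvers have been studied in imaging [6, 7], and truncated gradient descent is averaged for smooth regularizers and suitable steps [8]. To our knowledge, no accelerated solver for the proximity operator of $\phi\circ B$ was known to be firmly nonexpansive.

Our main contribution is a lower bound for all deterministic inner solvers, together with a firmly nonexpansive solver that meets it with equality. Section 2 recalls the known rates. Section 3 relates the plateau to the error of one inner solve. Section 4 gives the results, and Section 5 compares them with the standard dual solver. Complete proofs are in the Appendix.

## 2 Setting

### 2.1 Inexact Proximal Methods

We make the following assumptions.

- The function $g:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and is $\nu$-strongly convex, with $0\le\nu\le L$. The case $\nu=0$ is plain convexity.
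- The function $\phi:\mathbb R^m\to\mathbb R$ is convex and $G$-Lipschitz, and $\|B\|\le1$.
- The objective $f$ is coercive. We write $x^*$ for a minimizer.

Let $P$ approximate $\operatorname{prox}_{h/L}$. The *basic scheme* is
$$x_k=P\big(x_{k-1}-\tfrac1L\nabla g(x_{k-1})\big).$$
The *accelerated scheme* takes the same step from $x_{k-1}+\beta_{k-1}(x_{k-1}-x_{k-2})$, with $x_{-1}=x_0$.

We call $P$ *$c$-cocoercive* if
$$\langle P(z)-P(z'),z-z'\rangle\ge c\,\|P(z)-P(z')\|^2\qquad\text{for all }z,z'.$$
Firm nonexpansiveness is the case $c=1$.

### 2.2 Convergence Rates

There are two usual ways to measure the error of $x=P(z)$.

The first, used in [1, 2], is the suboptimality of $x$ for $h+\frac L2\|\cdot-z\|^2$. Accelerated primal-dual methods make it $O(1/l^2)$ [9, 10]. Lower bounds of this order, with different constants, are known when matrix products are counted [11].

The second is the least $\epsilon$ such that $L(z-x)$ is an $\epsilon$-subgradient of $h$ at $x$ [12]. The bound in [12] for dual FISTA is $O(1/l)$. Methods that make the dual subgradient small [13] give $O(1/l^2)$.

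Exact minimax values are known for linear equations [14], smooth minimization [15] and composite minimization [16]. Applied to the dual of the proximal problem, the last of these concerns the dual objective, which is neither of the two errors above.

## 3 Defining the Problem

### 3.1 The Cost of an Inner Solver

An *inner solver with $l$ iterations* is any deterministic procedure of the following kind. It receives $z$, $B$ and the constants of the problem. It makes at most $l$ evaluations of $\operatorname{prox}_{\sigma\phi^*}$, choosing the points and the steps $\sigma>0$ adaptively. It then returns $P(z)$. By Moreau's identity, proximal evaluations of $\phi$ are equivalent.

All other computation is free, and there is no span assumption. The solver is *cold-started*: it keeps nothing from one outer iteration to the next, as in Algorithm 2 of [1]. The solvers we construct use only one product with $B$ and one with $B^\top$ per iteration.

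### 3.2 Parameterizing the Error

Define
$$E_\nu(x,z)=\sup_a\Big\{h(x)-h(a)+L\langle z-x,a-x\rangle-\frac\nu2\|a-x\|^2\Big\}. \tag{2}$$
This quantity is non-increasing in $\nu$. Its extreme cases $E_L$ and $E_0$ are the first and second errors of Section 2.2. It is also the quantity that governs the plateau. From now on, let
$$c=1-\frac{\nu}{2L}\in[\tfrac12,1].$$

**Proposition 1 (Inner error and plateau).** *Let $P:\mathbb R^d\to\mathbb R^d$.*

*(a) Fix $z$, let $x=P(z)$, and take $g(a)=L\langle x-z,a-x\rangle+\frac\nu2\|a-x\|^2$. Started at $x$, both schemes stay at $x$, and $f(x)-\inf f=E_\nu(x,z)$.*

*(b) Suppose that $E_\nu(P(z),z)\le\epsilon$ for all $z$. Then, for every admissible $g$, every $x_0$ and every $k\ge1$, the basic scheme satisfies*
$$\frac1k\sum_{i=1}^kf(x_i)-f(x^*)\le\frac{(L-\nu)\|x_0-x^*\|^2}{2k}+\epsilon. \tag{3}$$
*If $P$ is also $c$-cocoercive, then $x_k$ converges to a point $x_\infty$ with $f(x_\infty)-f(x^*)\le\epsilon$.*

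Inequality (3) is the usual telescoping argument for errors of this type (compare [12]). The problem is thus to minimize the worst-case value of $E_\nu$ over all inner solvers, and to find what cocoercivity costs.

## 4 Results

### 4.1 Optimal Inner Solvers

#### Scenario 1: sub-linear inner rate

For $l\ge1$, let
$$\theta=\frac{\arcsin\sqrt c}{l+1},\qquad \varepsilon_l(\nu)=\frac{G^2}{L}\,\frac{\tan^2\theta}{4c}. \tag{4}$$
In particular,
$$\varepsilon_l(0)=\frac{G^2}{4L}\tan^2\frac\pi{2l+2},\qquad \varepsilon_l(L)=\frac{G^2}{2L}\tan^2\frac\pi{4l+4}.$$

**Proposition 2 (Lower bound).** *Let $\nu\in[0,L]$, $\eta>0$, $d\ge2l+3$ and $m=2d$. For every inner solver with $l$ iterations, there are admissible $B$, $\phi$ and a point $z$ such that*
$$E_\nu(P(z),z)\ge\varepsilon_l(\nu)-\eta.$$
*There are also an admissible strongly convex quadratic $g$ and a starting point for which both schemes satisfy $f(x_k)-f(x^*)\ge\varepsilon_l(\nu)-\eta$ for all $k$.*

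We state the matching solver for $G=L=1$. The general case follows by measuring points in units of $G/L$ and function values in units of $G^2/L$.

> **Algorithm 1.** Input: $z$.
>
> Set $t=\tan^2\theta$, $\sigma_i=\sin(2i\theta)/\tan\theta$, $\xi_0=s_0=0$ and $w_0=0$.
>
> For $i=1,\dots,l+1$, compute
> $$\xi_i=\frac{(1-t)\xi_{i-1}+2(z-s_{i-1}-B^\top w_{i-1})}{1+t},\qquad s_i=s_{i-1}+t(\xi_{i-1}+\xi_i),$$
> and, if $i\le l$,
> $$u_i=\operatorname{prox}_{\sigma_i\phi^*}(w_{i-1}+B\xi_i),\qquad w_i=2u_i-w_{i-1}.$$
>
> Return $P(z)=s_{l+1}/(2c)$.

**Proposition 3 (The bound is attained).** *In every dimension, Algorithm 1 is $c$-cocoercive and satisfies $E_\nu(P(z),z)\le\varepsilon_l(\nu)$ for all $z$. Hence the basic scheme converges from every starting point, and its limit has error at most $\varepsilon_l(\nu)$. For $\nu=0$, the map $P$ is firmly nonexpansive.*

#### Scenario 2: linear inner rate

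Suppose in addition that $\nabla\phi$ is $M$-Lipschitz. Let $\mu=L/M$ and $\varrho=(\sqrt{1+\mu}+\sqrt\mu)^2$.

**Proposition 4 (Best linear rate).** *Let $l\ge2$.*

*(a) There is a firmly nonexpansive inner solver with $l$ iterations such that, on every instance,*
$$E_0(P(z),z)\le\frac{G^2}{L}\,\frac{\varrho^{3}}{8\mu}\,\varrho^{-2l}.$$

*(b) If $d\ge2l+3$ and $m=2d$, every inner solver with $l$ iterations has an instance on which*
$$E_L(P(z),z)\ge\frac{G^2}{L}\,\frac{\mu}{2(1+\mu)^2}\,\varrho^{-2l}.$$

*Sketch of proof (complete proofs are in the Appendix).* Algorithm 1 alternates a reflection of the dual variable with a rotation of the primal state by the angle $2\theta$. Neither operation increases a suitable quadratic distance between two runs. For $\nu=0$ the rotations add up to a half turn, which carries $z$ to $z-2P(z)$. Thus $2P-I$ is nonexpansive, which is equivalent to firm nonexpansiveness of $P$. The same energy identity bounds the error. For the lower bounds, a resisting oracle forces the output to be given by a polynomial of degree at most $l$, and an alternation argument concludes. ∎

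*Remark 1.* Combining a resisting oracle with Chebyshev alternation is Nemirovsky's method [14]. Dual reflections come from Peaceman–Rachford splitting [17], the completion of $B$ by $(I-BB^\top)^{1/2}$ appears in [18], and triangular systems of resolvents appear in [19]. The slow rotation is analogous to the one in adiabatic quantum query algorithms [20].

### 4.2 Comments and Interpretation of the Results

#### The best parameters in the model of [1]

For regularizers of the form (1), no exponent $\alpha>2$ is possible. With $\alpha=2$, the least constant valid for all $l$ is
$$A=\frac{\pi^2G^2}{32L}.$$
Indeed, $l\tan\frac{\pi}{4l+4}$ tends to $\frac\pi4$, and never exceeds it because $\tan x\le x/(1-x)$ on $[0,1)$.

In the linear scenario, the best rate is
$$1-\gamma=\varrho^{-2}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad\kappa=1+M/L.$$

#### The price of firm nonexpansiveness

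Requiring firm nonexpansiveness changes neither the minimax plateau for convex $g$ nor the best linear rate. For the error $E_L$, it costs at most the factor
$$\frac{\varepsilon_l(0)}{\varepsilon_l(L)}=\frac{2}{\big(1-\tan^2\frac{\pi}{4l+4}\big)^2},$$
which is below $3$ and tends to $2$.

#### Running longer is safe

The right-hand side of (3) never increases with $k$. For a target accuracy $\rho$, use Algorithm 1 with $\nu=0$ and $l=\lceil G\sqrt{2/(L\rho)}\rceil$. Then
$$\varepsilon_l(0)\le \frac{G^2}{L(l+1)^2}\le\frac\rho2,$$
so the averaged iterate is $\rho$-optimal for every $k\ge L\|x_0-x^*\|^2/\rho$.

This choice of $l$ does not involve $\|x_0-x^*\|$, whose estimation is identified in [1] as an obstacle. The total cost is $O(\rho^{-3/2})$, whereas Proposition 3 of [1] gives order $\rho^{-2}$ for the basic scheme with $\alpha=2$.

### 4.3 On the Scope of the Results

The lower bounds are worst cases over $B$ and $\phi$, and a particular regularizer may be easier. They do not cover randomized solvers or warm starts. Methods that keep their dual variable between gradient steps need not have a plateau, and can reach total cost $O(1/\rho)$ [10]. Finally, Algorithm 1 needs $l$ in advance, which is the situation of a constant strategy.

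## 5 Two Worked Examples

The experiments of [1] use the dual proximal-gradient solver. With $L=1$, unit step and $u_0=0$, it reads
$$u_i=\operatorname{prox}_{\phi^*}\big(u_{i-1}+B(z-B^\top u_{i-1})\big),\qquad P(z)=z-B^\top u_l.$$
For $l=1$ this is Algorithm 1 with $\nu=0$. At $l=2$ it is already neither optimal nor nonexpansive.

### 5.1 Height of the plateau

Take $d=m=1$, $\phi=|\cdot|$, $B=b\in(0,1)$ and $z=1/(2lb)$. Then
$$u_l=\frac{1-(1-b^2)^l}{2lb^2}\le\frac12,\qquad E_0(P(z),z)=\frac{(1-b^2)^l}{2l}(1-u_l).$$
As $b\to0$, this error tends to $1/(4l)$. The worst-case plateaus therefore compare as follows.

| $l$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Dual proximal gradient (at least) | $1/4$ | $1/8$ | $2.5\cdot10^{-2}$ | $2.5\cdot10^{-3}$ |
| Algorithm 1 | $1/4$ | $1/12$ | $5.2\cdot10^{-3}$ | $6.0\cdot10^{-5}$ |

### 5.2 Total variation on three pixels

Take $l=2$, $\phi=\|\cdot\|_1$, and let $B$ have rows $b_1=\frac12(-1,1,0)$ and $b_2=\frac12(0,-1,1)$. Near $z=(0,0,\frac32)$, the first dual step clips nothing and the second clips only its second coordinate. The Jacobian of $P$ there is
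$$J=I-b_1\big(\tfrac32b_1+\tfrac14b_2\big)^\top.$$
If $Bv=(1,-10)$, then $Jv=v+b_1$ and $\|Jv\|^2=\|v\|^2+\frac52$. So $P$ is not nonexpansive.

## 6 Conclusion and future work

We have found the exact height of the lowest plateau that a constant number of cold-started inner iterations can guarantee, and a solver that attains it while preserving convergence of the basic scheme. Three quantities remain undetermined: the exact constant in the linear scenario, the exact price of firm nonexpansiveness for $E_L$, and the minimax value for randomized solvers. We have not tested Algorithm 1 on real data.

## 7 Appendix

Throughout, we rescale so that $G=L=1$, and we write $n=l+1$. The expression inside (2) then equals
$$h(x)-h(a)-\langle z-a,x-a\rangle+c\|x-a\|^2. \tag{5}$$

### Proof of Proposition 1

**(a)** We have $x-\nabla g(x)=z$, so $x$ is a fixed point and the momentum term vanishes. The difference $f(x)-f(a)$ is the expression inside (2).

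**(b)** Let $Tx=P(z)$, where $z=x-\nabla g(x)$. For every $a$, the error bound and the assumptions on $g$ give
$$h(Tx)-h(a)\le\langle z-Tx,Tx-a\rangle+\tfrac\nu2\|Tx-a\|^2+\epsilon,$$
$$g(Tx)-g(a)\le\langle\nabla g(x),Tx-a\rangle+\tfrac12\|Tx-x\|^2-\tfrac\nu2\|x-a\|^2.$$
Adding them, with $a=x^*$, yields
$$f(Tx)-f(x^*)\le\tfrac{1-\nu}2\big(\|x-x^*\|^2-\|Tx-x^*\|^2\big)+\epsilon. \tag{6}$$
This telescopes to (3). It also shows that every fixed point of $T$ has error at most $\epsilon$.

Now let $P$ be $c$-cocoercive, hence $1/c$-Lipschitz. If $\nu>0$, then $T$ is a contraction with factor $(1-\nu)/(1-\nu/2)$, and the iterates converge.

If $\nu=0$, then $T$ is a composition of two firmly nonexpansive maps. It is therefore averaged, and its iterates converge to a fixed point whenever one exists [21].

To find a fixed point, let $s\in(0,1)$ and let $\hat x_s$ be the fixed point of the contraction $x\mapsto x^*+s(Tx-x^*)$. Since $\|\hat x_s-x^*\|\le\|T\hat x_s-x^*\|$, inequality (6) gives $f(T\hat x_s)\le f(x^*)+\epsilon$. By coercivity, $T\hat x_s$ and $\hat x_s$ stay bounded. Any cluster point of $\hat x_s$ as $s\uparrow1$ is a fixed point of $T$. ∎

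### Proof of Proposition 2

We first reduce arbitrary solvers to polynomials.

**Lemma.** *Let $H$ be a diagonal matrix of size $l+2$ with entries in $[0,1]$, let $\bar z\in\mathbb R^{l+2}$, and let $\chi:\mathbb R\to\mathbb R$ be even and convex. Let $d\ge2l+3$ and $Bx=(x,0)\in\mathbb R^{2d}$. For every inner solver with $l$ iterations, there are a linear isometry $U:\mathbb R^{l+2}\to\mathbb R^d$ and an orthogonal projector $Q$ on $\mathbb R^{2d}$ such that, for $\phi(y)=\chi(\|Qy\|)$,*
$$h(x)=\chi\big(\|H^{1/2}U^\top x\|\big)\quad\text{and}\quad U^\top P(U\bar z)=p(H)\bar z$$
*for some polynomial $p$ of degree at most $l$.*

*Proof.* We construct two isometries $U,V:\mathbb R^{l+2}\to\mathbb R^d$ and set
$$W=\begin{pmatrix}UH^{1/2}\\V(I-H)^{1/2}\end{pmatrix},\qquad Q=WW^\top.$$
Since $W^\top W=I$, the matrix $Q$ is an orthogonal projector and $h$ has the stated form. Moreover,
$$\operatorname{prox}_{\sigma\phi}(y)=y-Qy+\operatorname{prox}_{\sigma\chi(\|\cdot\|)}(Qy).$$
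By Moreau's identity, a query at $y$ can thus be answered once $Qy$ is known.

Let $S=(H-H^2)^{1/2}$, and define the nested subspaces
$$\mathcal K_i=\{p(H)\bar z:\deg p\le i\},\qquad\mathcal K_i'=S\mathcal K_{i-1},\qquad\mathcal K_0'=\{0\}.$$
After $i$ queries, $U$ will have been fixed only on $\mathcal K_i$, and $V$ only on $\mathcal K_i'$. For $i=0$, this fixes the input $U\bar z$.

When the next query $y=(y',y'')$ arrives, we commit to $U(\mathcal K_i^\perp)\perp y'$ and $V((\mathcal K_i')^\perp)\perp y''$. This determines $v'=U^\top y'\in\mathcal K_i$ and $v''=V^\top y''\in\mathcal K_i'$. Now
$$Qy=\Big(U\big(Hv'+Sv''\big),\ V\big(Sv'+(I-H)v''\big)\Big),$$
and the arguments of $U$ and $V$ lie in $\mathcal K_{i+1}$ and $\mathcal K_{i+1}'$ respectively. We extend $U$ and $V$ to these spaces and answer the query.

When the solver returns $x$, we commit to $U(\mathcal K_l^\perp)\perp x$ and complete both isometries. Then $U^\top x\in\mathcal K_l$.

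Each new image of an orthonormal basis vector must be orthogonal to at most $l+1$ earlier images and at most $l+1$ vectors chosen by the solver. This is possible because $d\ge2l+3$. ∎

We also use the following fact. For nodes $\lambda_0<\dots<\lambda_n$, let $\delta_j=\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. The $n$-th divided difference annihilates polynomials of lower degree, so
$$\sum_{j=0}^n(-1)^j\delta_j\,q(\lambda_j)=0\qquad\text{whenever }\deg q\le l. \tag{7}$$

**Case 1: $\nu>0$.** Let $t=\tan^2\theta$ and $\tau=t/(4c)=\varepsilon_l(\nu)$. Define
$$\lambda(\psi)=(1+t)\sin^2\psi-t,\qquad\lambda_0=0,\qquad\lambda_j=\lambda\Big(\frac{j\pi}{2n}\Big)\quad(1\le j\le n).$$
We have $\lambda(\theta)=0$, and $\theta<\pi/(2n)$ because $c<1$. Hence $0=\lambda_0<\lambda_1<\dots<\lambda_n=1$.

The Fejér kernel $\sin^2(n\psi)/\sin^2\psi$ is a polynomial of degree $l$ in $\sin^2\psi$. We can therefore define a polynomial $p_*$ of degree $l$ by
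$$p_*(\lambda(\psi))=\frac{\sin^2\theta}{c}\cdot\frac{\sin^2n\psi}{\sin^2\psi}.$$
Since $c=\sin^2n\theta$, we have $p_*(0)=1$. Also $c+\lambda(\psi)/(4\tau)=c\sin^2\psi/\sin^2\theta$. Consequently, for $1\le j\le n$,
$$\Big(c+\frac{\lambda_j}{4\tau}\Big)p_*(\lambda_j)=\sin^2\frac{j\pi}2=\begin{cases}1&j\text{ odd},\\0&j\text{ even}.\end{cases} \tag{8}$$

Let $H=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$. Set $\bar z_0=\Gamma$, a large number, and $\bar z_j=\sqrt{\zeta\delta_j}$ for $j\ge1$. Choose $\zeta>0$ so that
$$v=\frac1{2\tau}H^{1/2}p_*(H)\bar z$$
is a unit vector. This is possible because $\lambda_1p_*(\lambda_1)\ne0$, and $\zeta$ does not depend on $\Gamma$.

Apply the Lemma with $\chi=|\cdot|$. Let $z=U\bar z$ and $x=P(z)$, so that $U^\top x=p(H)\bar z$. We evaluate (5) at $a=U(\Gamma,0,\dots,0)$. There $h(a)=0$, while $h(x)\ge\langle v,H^{1/2}p(H)\bar z\rangle$. The component of $x$ orthogonal to the range of $U$ can only increase (5). Therefore
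$$E_\nu(x,z)\ge c\,\Gamma^2(p(0)-1)^2+\sum_{j=1}^n\bar z_j^2\Big[\frac{\lambda p_*p}{2\tau}-p+cp^2\Big]_{\lambda=\lambda_j}.$$

Write $p=p_*+q$. The bracket equals
$$\frac{\lambda p_*^2}{4\tau}+p_*\Big[\Big(c+\frac\lambda{4\tau}\Big)p_*-1\Big]+q\Big[2\Big(c+\frac\lambda{4\tau}\Big)p_*-1\Big]+cq^2.$$
We sum these four terms against the weights $\bar z_j^2$.

- The first contributes $\tau\|v\|^2=\tau$.
- The second vanishes at every node, by (8).
- The third equals $(-1)^{j+1}q(\lambda_j)$ by (8), and so contributes $\zeta\delta_0q(0)$ by (7).
- The fourth is nonnegative.

Hence
$$E_\nu(x,z)\ge\tau+\zeta\delta_0\,q(0)+c\,\Gamma^2q(0)^2\ge\tau-\frac{(\zeta\delta_0)^2}{4c\,\Gamma^2},$$
which is at least $\tau-\eta$ for large $\Gamma$. Proposition 1(a) supplies $g$ and the starting point.

**Case 2: $\nu=0$.** By continuity, choose $\nu'>0$ with $\varepsilon_l(\nu')\ge\varepsilon_l(0)-\eta/2$. Apply Case 1 to the same solver with $\nu'$ and $\eta/2$. We have $E_0\ge E_{\nu'}$, and the resulting $g$ is admissible for $\nu=0$. ∎

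### Proof of Proposition 3

Let $\tau=t/(4c)$ and $x=P(z)=s_n/(2c)$. Since $2n\theta\le\pi$, we have $\sigma_i>0$ for $1\le i\le l$, and $\sigma_n\ge0$. Put
$$y_i=\frac{w_{i-1}+B\xi_i-u_i}{\sigma_i},\qquad\omega_i=4\tau\sigma_i.$$
The definition of $u_i$ gives $y_i\in\partial\phi^*(u_i)$, that is, $u_i\in\partial\phi(y_i)$.

Every run has $\xi_0=s_0=0$ and $w_0=0$, and satisfies the linear relations
$$\xi_i-\xi_{i-1}+2B^\top w_{i-1}=2z-s_{i-1}-s_i,\qquad s_i-s_{i-1}=t(\xi_{i-1}+\xi_i)\qquad(1\le i\le n), \tag{9}$$
$$2u_i=w_{i-1}+w_i,\qquad2\sigma_iy_i=2B\xi_i+w_{i-1}-w_i\qquad(1\le i\le l). \tag{10}$$

**Two consequences of the linear relations.** Take the inner product of the first equation in (9) with $\xi_{i-1}+\xi_i$, and use the second:
$$\|\xi_i\|^2-\|\xi_{i-1}\|^2+2\langle w_{i-1},B\xi_{i-1}+B\xi_i\rangle=\frac{\|z-s_{i-1}\|^2-\|z-s_i\|^2}{t}.$$
Summing over $i\le n$ and using $s_n=2cx$ gives
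$$\|\xi_n\|^2+2\langle w_l,B\xi_n\rangle+2\sum_{i=1}^l\langle w_{i-1}+w_i,B\xi_i\rangle=\frac{\langle z,x\rangle-c\|x\|^2}\tau.$$
On the other hand, (10) gives
$$4\sigma_i\langle u_i,y_i\rangle=2\langle w_{i-1}+w_i,B\xi_i\rangle+\|w_{i-1}\|^2-\|w_i\|^2.$$
Let $e=B\xi_n+w_l$. Since $\|B\|\le1$, we have $\|e\|^2\le\|\xi_n\|^2+2\langle w_l,B\xi_n\rangle+\|w_l\|^2$. Combining these facts,
$$\sum_{i=1}^l\omega_i\langle u_i,y_i\rangle\le\langle z,x\rangle-c\|x\|^2-\tau\|e\|^2. \tag{11}$$

Next, sum the second equations in (9) and (10). This gives $s_n=t(2\sum_{i\le l}\xi_i+\xi_n)$ and $2\sum_{i\le l}\sigma_iy_i=2B\sum_{i\le l}\xi_i-w_l$. Hence
$$\sum_{i=1}^l\omega_iy_i=Bx-2\tau e. \tag{12}$$

We used only (9), (10) and the zero initial values. So (11) and (12) also hold for the difference of any two solutions of these linear relations.

**Cocoercivity.** Apply (11) to the difference of the runs with inputs $z$ and $z'$. The left-hand side is nonnegative because $\partial\phi$ is monotone. Thus $\langle z-z',x-x'\rangle\ge c\|x-x'\|^2$.

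**Accuracy.** The sum-to-product formulas give
$$\sigma_i-\sigma_{i-1}=\cos(2i-2)\theta+\cos2i\theta,\qquad t(\sigma_{i-1}+\sigma_i)=\cos(2i-2)\theta-\cos2i\theta.$$
For any $a$, the relations (9) and (10) therefore have the solution
$$z=a,\quad u_i=w_i=0,\quad\xi_i=\sigma_ia,\quad s_i=(1-\cos2i\theta)a,\quad y_i=Ba,\quad x=a.$$
Summing the second trigonometric identity over $i\le n$ also shows that $\sum_{i\le l}\omega_i=1-2\tau\sigma_n\le1$.

Subtract this solution from the actual run, and let $e$ now refer to the difference. By (12),
$$Bx-2\tau e=\sum_{i=1}^l\omega_iy_i+\Big(1-\sum_{i=1}^l\omega_i\Big)Ba,$$
which is a convex combination. Using in turn that $\phi$ is $1$-Lipschitz and convex, that $u_i\in\partial\phi(y_i)$, and (11), we obtain
$$\begin{aligned}
h(x)-h(a)&\le2\tau\|e\|+\sum_i\omega_i\big(\phi(y_i)-\phi(Ba)\big)\\
&\le2\tau\|e\|+\sum_i\omega_i\langle u_i,y_i-Ba\rangle\\
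&\le\langle z-a,x-a\rangle-c\|x-a\|^2+\tau\big(2\|e\|-\|e\|^2\big).
\end{aligned}$$
The last term is at most $\tau$. By (5), $E_\nu(x,z)\le\tau$. Proposition 1(b) gives the convergence statement. ∎

### Proof of Proposition 4

**(a) Choice of the coefficients.** Note that $\varrho+1/\varrho=2(1+2\mu)$. Set
$$\tau=\frac{\varrho^{3-2l}}{8\mu},\qquad b_i=\sqrt{2\mu}\,\varrho^{\,l-1-i}\quad(1\le i<l),\qquad b_l=0.$$
Let $D_0=0$ and $D_i=1/(1+b_i^2)$ for $i\ge1$, so that $0=D_0<\dots<D_l=1$. Define $r_i,R_i>0$ by
$$r_i^2=\tau+\tfrac\mu2D_i(2-D_i),\qquad R_i^2=r_i^2+D_i(1-D_i).$$
We write $\Delta X_i=X_i-X_{i-1}$ for any sequence $X$, and set $\omega_i=\Delta D_i$. We claim that
$$(R_i-R_{i-1})^2\le(r_i+r_{i-1})^2-\omega_i^2\le(R_i+R_{i-1})^2. \tag{13}$$
The right inequality holds because $r_i\le R_i$ for all $i$. The left one is equivalent to
$$2r_ir_{i-1}+2R_iR_{i-1}\ge D_i+D_{i-1}-2D_iD_{i-1}. \tag{14}$$
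For $i\ge1$ we have
$$r_i^2\ge D_i^2\big(\mu b_i^2+\tfrac\mu2\big),\qquad R_i^2\ge D_i^2\big((1+\mu)b_i^2+\tfrac\mu2\big).$$

For $i=1$, the left side of (14) is thus at least $2\sqrt{\tau\varrho}\,b_1D_1=D_1$, as required. For $i\ge2$, divide (14) by $D_iD_{i-1}$ and apply Cauchy–Schwarz. It then suffices that
$$2(1+2\mu)b_ib_{i-1}+2\mu\ge b_i^2+b_{i-1}^2.$$
This holds for $i<l$ because $b_{i-1}=\varrho b_i$, and for $i=l$ because $b_{l-1}^2=2\mu$. The claim follows.

Let $q_i=((-1)^ir_i,0)\in\mathbb R^2$. By (13), we can successively choose $p_0,\dots,p_l\in\mathbb R^2$ with
$$\|p_i\|=R_i,\qquad\omega_i^2+\|\Delta p_i\|^2=\|\Delta q_i\|^2.$$

**The solver.** Let $C=BB^\top$ and
$$N_{ij}=\omega_i\omega_j\big(C+\tfrac\mu2I\big)+\langle\Delta p_i,\Delta p_j\rangle C+\langle\Delta q_i,\Delta q_j\rangle(I-C).$$
By construction, $N_{ii}=m_iI$ with $m_i=\frac\mu2\omega_i^2+(r_i+r_{i-1})^2$. Since $r_i^2>\frac\mu2\omega_i(2-\omega_i)$, we have $m_i>\mu\omega_i$.

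The function $\Psi=\phi^*-\frac\mu2\|\cdot\|^2$ is convex, because $\nabla\phi$ is $1/\mu$-Lipschitz. For $i=1,\dots,l$, define $u_i$ and $y_i\in\partial\Psi(u_i)$ by
$$\omega_iy_i=\omega_iBz-m_iu_i-2\sum_{j<i}N_{ij}u_j. \tag{15}$$
This takes one evaluation of $\operatorname{prox}_{\sigma\phi^*}$, with $\sigma=\omega_i/(m_i-\mu\omega_i)>0$. Return $x=z-B^\top\bar u$, where $\bar u=\sum_i\omega_iu_i$.

**Firm nonexpansiveness.** We use the Frobenius norm for matrices, and set
$$Z=\sum_j\begin{pmatrix}C^{1/2}u_j\,\Delta p_j^\top\\(I-C)^{1/2}u_j\,\Delta q_j^\top\end{pmatrix}.$$
Taking the inner product of (15) with $u_i$ and summing gives
$$\sum_i\omega_i\langle y_i,u_i\rangle=\langle Bx,\bar u\rangle-\tfrac\mu2\|\bar u\|^2-\|Z\|^2. \tag{16}$$
Since (15) is linear, (16) also holds for the difference of two runs. Monotonicity of $\partial\Psi$ then gives $\langle x-x',(z-x)-(z'-x')\rangle\ge0$, which is firm nonexpansiveness.

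**Accuracy.** Any sequence $X$ satisfies
$$\|\Delta X_j\|^2+2\sum_{i>j}\langle\Delta X_i,\Delta X_j\rangle=2\langle X_l,\Delta X_j\rangle-\|X_j\|^2+\|X_{j-1}\|^2.$$
Apply this to $D$, $p$ and $q$, and use the identity
$$(2D_j-D_j^2)\big(C+\tfrac\mu2I\big)-R_j^2C-r_j^2(I-C)=D_jC-\tau I.$$
We obtain
$$N_{jj}+2\sum_{i>j}N_{ij}=\omega_jC+2\langle p_l,\Delta p_j\rangle C+2\langle q_l,\Delta q_j\rangle(I-C).$$
Summing (15) therefore gives, for any $v$,
$$\sum_i\omega_i\langle y_i,v\rangle=\langle Bx,v\rangle-2\langle Y,Z\rangle,\qquad Y=\begin{pmatrix}C^{1/2}v\,p_l^\top\\(I-C)^{1/2}v\,q_l^\top\end{pmatrix}.$$
Here $\|Y\|^2=(\tau+\frac\mu2)\|v\|^2$, because $r_l^2=R_l^2=\tau+\frac\mu2$.

Let $v\in\operatorname{dom}\phi^*$, so that $\|v\|\le1$. By convexity of $\Psi$, identity (16), and $2\langle Y,Z\rangle-\|Z\|^2\le\|Y\|^2$,
$$\Psi(\bar u)-\Psi(v)\le\sum_i\omega_i\langle y_i,u_i-v\rangle\le\langle Bx,\bar u-v\rangle-\tfrac\mu2\|\bar u\|^2+\big(\tau+\tfrac\mu2\big)\|v\|^2.$$
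Hence $\phi^*(\bar u)-\phi^*(v)\le\langle Bx,\bar u-v\rangle+\tau$. Taking the supremum over $v$ gives
$$\phi(Bx)+\phi^*(\bar u)-\langle Bx,\bar u\rangle\le\tau.$$
For every $a$, it follows that
$$h(a)\ge\langle\bar u,Ba\rangle-\phi^*(\bar u)\ge h(x)+\langle z-x,a-x\rangle-\tau.$$
This says that $E_0(x,z)\le\tau$.

**(b)** We use a classical result of Chebyshev [22]. For $s_0>1$, the best uniform approximation of $1/(s_0-s)$ on $[-1,1]$ by polynomials of degree at most $l$ has error
$$\frac{\big(s_0-\sqrt{s_0^2-1}\big)^l}{s_0^2-1},$$
attained with alternating signs at $l+2$ points.

Take $s_0=1+2\mu$ and $s=1-2\lambda$. The best approximation of $F(\lambda)=\mu/(\mu+\lambda)$ on $[0,1]$ then has error $e_l=\varrho^{-l}/(2(1+\mu))$. Call its alternation points $\lambda_0<\dots<\lambda_n$.

Let $H=\operatorname{diag}(\lambda_j)$, and take $\bar z_j^2$ proportional to $\delta_j$, with $\|\bar z\|^2=4\mu$. By (7), every polynomial $p$ of degree at most $l$ satisfies
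$$\Big|\sum_j(-1)^j\bar z_j^2\,(F-p)(\lambda_j)\Big|=e_l\|\bar z\|^2.$$
By Cauchy–Schwarz, $\|(F-p)(H)\bar z\|\ge e_l\|\bar z\|$.

Apply the Lemma with the Huber function, equal to $s^2/(2\mu)$ for $|s|\le\mu$ and to $|s|-\mu/2$ otherwise. The resulting $\phi$ is $1$-Lipschitz and has a $1/\mu$-Lipschitz gradient.

Since $\sqrt\lambda F(\lambda)\le\sqrt\mu/2$, we have $\|H^{1/2}F(H)\bar z\|\le\mu$. The point $UF(H)\bar z$ thus lies in the quadratic region of $h$, where it satisfies the optimality condition for $\operatorname{prox}_h(z)$ with $z=U\bar z$. Strong convexity of the proximal objective now gives
$$E_L(P(z),z)\ge\tfrac12\|P(z)-\operatorname{prox}_h(z)\|^2\ge2\mu e_l^2=\frac{\mu\,\varrho^{-2l}}{2(1+\mu)^2}.\qquad∎$$
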